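\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Spx}{\mathcal{S}_B}
\newcommand{\wh}{\widehat}
\newcommand{\om}{{\boldsymbol{\omega}}}
\newcommand{\omh}{{\widehat{\boldsymbol{\omega}}}}
\newcommand{\muNE}{\widehat{\mu}^{\mathtt{NE}}}
\newcommand{\dbul}{d^{\bullet}}
\newcommand{\deff}{d^{\mathrm{e}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GS}{\textup{(\textbf{GS})}}
\newcommand{\BS}{\textup{(\textbf{BS})}}
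\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[A short proof for multiple mean estimation]{A short proof of the oracle inequality for multiple mean estimation in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanchard, Fermanian and Marienwald estimate each of many high-dimensional means by a convex combination of empirical means, with weights minimising a penalised risk estimate. Their central result is an oracle inequality for this $Q$-aggregation estimator on Gaussian data with unknown covariances. We give a short, self-contained proof. It consists of one deterministic inequality, a tail bound for Student's statistic and a few moment computations. Concentration of quadratic forms and integration over confidence levels are not needed. For the same estimator under the same conditions, the bound comes out stronger: its leading constant is one, its remainder is smaller, and all constants are explicit. The same deterministic inequality also gives their risk bound for bounded data.
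\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We consider the estimation of a high-dimensional mean when samples from many other distributions are at hand. Some of these distributions may have means close to the target, but the statistician is not told which. Formally, one observes $B\geq 2$ \emph{bags}
\begin{equation}\label{eq:model}
\begin{cases}
X^{(k)}_\bullet=(X^{(k)}_i)_{1\leq i\leq N_k}\overset{\text{i.i.d.}}{\sim}\PP_k,\quad 1\leq k\leq B;\\
X^{(1)}_\bullet,\ldots,X^{(B)}_\bullet\ \text{independent},
\end{cases}
\end{equation}
where the \emph{task} $\PP_k$ has unknown mean $\mu_k$ and unknown covariance $\Sigma_k$. The target is $\mu_1$.

\citet{BFM} combine the $B$ empirical means with convex weights chosen by a method they call $Q$-aggregation. Their main theorem (Theorem~2 there) states that, on Gaussian data, this estimator does as well as the best deterministic weights, up to a multiplicative factor, a penalty, and a remainder which vanishes as the effective dimension grows. Their adaptivity results, their compound risk bound and their comparison with the James-Stein estimator are all deduced from it. Its proof tracks five families of deviation inequalities at every confidence level and then integrates over the level. We address two questions:
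\begin{enumerate}[label=(\alph*)]
\item how much probability does this theorem really require?
\item is the multiplicative factor necessary?
\end{enumerate}
One event at one confidence level turns out to be enough, and the factor can be removed. The event says that $B-1$ Student statistics are not too large. When it holds, the penalty absorbs the noise. When it fails, the excess loss is still controlled by the projection of the noise onto a space of dimension less than $B$. Thus a failure costs a factor $B$ rather than a factor equal to the dimension, and its small probability pays for this.

\textbf{Relation to previous work.}
Improving on empirical means by shrinkage goes back to \citet{JS}; the high-dimensional multi-task form considered here was introduced by \citet{MFB}. The estimator and the form of its risk bounds are due to \citet{BFM}, whose proof of the Gaussian theorem is the only earlier one we know of. Our contribution is the argument, which joins parts of their analysis with two standard devices of aggregation theory. Section~\ref{sec:previous} gives the attributions in detail.

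Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:results} states the results. The proofs are in Supplemental~\ref{sec:proofs}, where Sections~\ref{sec:prooflemma} and~\ref{sec:proofgauss} contain the whole proof of the main theorem. No result of \citet{BFM} is assumed.

\section{Setting and notation}\label{sec:setting}

\subsection{Loss and risk}
The observations are square-integrable and lie in a separable real Hilbert space $\cH$, for instance $\mathbb{R}^d$. We use matrix notation throughout, and assume $N_1\geq2$ and $\Sigma_1\neq0$. The \emph{naive estimator} $\muNE_k:=N_k^{-1}\sum_iX_i^{(k)}$ of $\mu_k$ has quadratic risk $s_k^2:=\tr\Sigma_k/N_k$. For $\om$ in the simplex $\Spx$ of probability vectors of length $B$, put
\[
L_1(\om):=\Big\lVert\sum_{k=1}^B\omega_k\muNE_k-\mu_1\Big\rVert^2,\qquad R_1(\om):=\E[L_1(\om)].
\]
The same notation is used for data-dependent weights. With $\Delta_k:=\mu_k-\mu_1$, deterministic weights satisfy
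\begin{equation}\label{eq:biasvar}
R_1(\om)=\Big\lVert\sum_{k=2}^B\omega_k\Delta_k\Big\rVert^2+\sum_{k=1}^B\omega_k^2s_k^2.
\end{equation}

\subsection{Effective dimensions}
For a positive semidefinite $S$, write $\norm{S}_\infty$ for its operator norm, $\norm{S}_2:=(\tr S^2)^{1/2}$, and $\norm{x}_S:=\ip{x}{Sx}^{1/2}$. The bounds involve
\[
\dbul_k:=\frac{(\tr\Sigma_k)^2}{\tr\Sigma_k^2},\qquad \deff_k:=\frac{\tr\Sigma_k}{\norm{\Sigma_k}_\infty}\leq\dbul_k,
\]
both set to $1$ if $\Sigma_k=0$. We denote the covariance of $\muNE_1$ and its unbiased estimate by
\[
\Gamma:=\frac{\Sigma_1}{N_1},\qquad
\wh\Gamma:=\frac{1}{N_1(N_1-1)}\sum_{i=1}^{N_1}(X_i^{(1)}-\muNE_1)(X_i^{(1)}-\muNE_1)^T.
\]
Remainders are measured in units of $\sigma:=\norm{\Gamma}_2=s_1^2/\sqrt{\dbul_1}$.

\subsection{Distributional assumptions}
Each risk bound uses one of the following.

\begin{assumption}[\textbf{GS}, Gaussian setting]
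The target task is Gaussian: $\PP_1=\cN(\mu_1,\Sigma_1)$.
\end{assumption}

\begin{assumption}[\textbf{BS}, Bounded setting]
Almost surely, $\norm{X_i^{(k)}}\leq M$ for all $i$ and $k$.
\end{assumption}

The Gaussian setting of \citet{BFM} is the special case of \GS{} in which $\cH=\mathbb{R}^d$ and all tasks are Gaussian.

\subsection{The $Q$-aggregation criterion}
With $\wh s_1^{\,2}:=\tr\wh\Gamma$, the risk estimate and the penalty of \citet{BFM} are
\begin{align*}
\wh L_1(\om)&:=\Big\lVert\sum_{k=2}^B\omega_k(\muNE_k-\muNE_1)\Big\rVert^2+(2\omega_1-1)\wh s_1^{\,2},\\
\wh Q_1(\om)&:=\sum_{k=2}^B\omega_k\norm{\muNE_k-\muNE_1}_{\wh\Gamma}.
\end{align*}
(The $k$-th seminorm above is $(\wh q_k/N_1)^{1/2}$ in their notation.) The population penalty is
\[
Q_1(\om):=\sum_{k=2}^B\omega_k\sqrt{\frac{q_k}{N_1}},\qquad q_k:=\Delta_k^T\Sigma_1\Delta_k+\frac{\tr(\Sigma_1\Sigma_k)}{N_k}.
\]
Minimisers are always chosen measurably.

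\section{A direct analysis of $Q$-aggregation}\label{sec:results}

\subsection{A deterministic inequality}
Centre everything at the target:
\[
\xi:=\muNE_1-\mu_1,\qquad a_k:=\muNE_k-\mu_1\quad(k\geq2),\qquad U:=\norm{\xi}^2-\wh s_1^{\,2}.
\]
Let $\Pi$ be the orthogonal projector onto the span of $a_2,\ldots,a_B$. These vectors, and hence $\Pi$, are independent of the first bag. The next lemma holds for every realisation of the data.

\begin{lemma}\label{lem:det}
Let $p$ be a seminorm on $\cH$, possibly data-dependent, and let $\omh$ minimise
\[
F(\om):=\wh L_1(\om)+\sum_{k=2}^B\omega_k\,p(\muNE_k-\muNE_1)
\]
over $\Spx$. Let $A$ be the event that $2|\ip{a_k}{\xi}|\leq p(a_k)$ for all $k\geq2$. Then for all $\om\in\Spx$:
\begin{equation}\label{eq:det}
L_1(\omh)\leq L_1(\om)+2\sum_{k=2}^B\omega_k\,p(a_k)+2p(\xi)+2|U|+3\norm{\Pi\xi}^2\mathbf{1}_{A^c}.
\end{equation}
\end{lemma}

The right-hand side does not involve $\omh$, so its expectation can be bounded term by term. The projector is what makes this useful. With $\norm{\xi}^2$ in place of $\norm{\Pi\xi}^2$, the last term would add about $\PP(A^c)$ to the relative risk, however large the dimension.

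\subsection{Gaussian setting}
For $p$ proportional to $\norm{\cdot}_{\wh\Gamma}$, the event $A$ bounds the ratios $\ip{a_k}{\xi}/\norm{a_k}_{\wh\Gamma}$. Under \GS{} these are Student statistics, and the main theorem follows.

\begin{theorem}\label{thm:gauss}
Assume \GS, let $\log(17B)\leq u_0\leq(N_1-1)/2$, and let
\[
\omh\in\argmin_{\om\in\Spx}\Big(\wh L_1(\om)+16\sqrt{u_0}\,\wh Q_1(\om)\Big).
\]
Then
\begin{equation}\label{eq:gauss}
\frac{R_1(\omh)}{s_1^2}\leq\frac1{s_1^2}\min_{\om\in\Spx}\Big[R_1(\om)+32\sqrt{u_0}\,Q_1(\om)\Big]+35\sqrt{\frac{u_0}{\dbul_1}}.
\end{equation}
\end{theorem}

For the same estimator and the same range of $u_0$, Theorem~2 of \citet{BFM} reads
\begin{equation}\label{eq:old}
\frac{R_1(\omh)}{s_1^2}\leq\frac1{s_1^2}\min_{\om\in\Spx}\Big[(1+CBe^{-u_0/2})R_1(\om)+C\sqrt{u_0}\,Q_1(\om)\Big]+C\frac{u_0}{\sqrt{\dbul_1}},
\end{equation}
with an unspecified absolute constant $C$. Since $u_0\geq1$, \eqref{eq:gauss} implies \eqref{eq:old} with $C=35$. The gain is largest at $u_0=\log(17B)$, where the leading factor in \eqref{eq:old} is of order $\sqrt B$. For example, if all tasks and bag sizes coincide, taking uniform weights in \eqref{eq:gauss} bounds the relative risk at this $u_0$ by $1/B+67\sqrt{\log(17B)/\dbul_1}$.

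We also recover the comparison with an oracle that knows which tasks are close to the target. For $\tau\geq0$ and $\varsigma\geq1$, define as in \citet{BFM}
\begin{gather*}
V_{\tau,\varsigma}:=\Big\{k:\ \norm{\Delta_k}^2\leq\tau s_1^2,\ \ \frac{\norm{\Sigma_k}_2}{N_k}\leq\varsigma\frac{\norm{\Sigma_1}_2}{N_1}\Big\},\\
\nu(V):=\Big(\sum_{k\in V}\frac{s_1^2}{s_k^2}\Big)^{-1},\qquad
\cB(\tau,\nu):=\frac{\tau(1-\nu)+\nu}{1+\tau(1-\nu)},
\end{gather*}
with $\nu(V)=0$ if $s_k=0$ for some $k\in V$.

\begin{corollary}\label{cor:oracle}
Under the assumptions of Theorem~\ref{thm:gauss},
\[
\frac{R_1(\omh)}{s_1^2}\leq\inf_{\tau\geq0,\,\varsigma\geq1}\bigg[\cB\big(\tau,\nu(V_{\tau,\varsigma})\big)+67\sqrt{\frac{\varsigma u_0}{\dbul_1}}\bigg]+16\sqrt{\frac{u_0}{\deff_1}}.
\]
\end{corollary}

The corresponding bound of \citet{BFM} has the remainder $C\varsigma\sqrt{u_0/\deff_1}$ and the same leading factor as \eqref{eq:old}.

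\subsection{Bounded setting}
For bounded data, \citet{BFM} add the penalty
\[
\wh Q_1^{\mathbf{BS}}(\om):=\frac{M}{N_1}\sum_{k=2}^B\omega_k\norm{\muNE_k-\muNE_1}.
\]
This only changes the seminorm in Lemma~\ref{lem:det}. Replacing the Student tail bound by the empirical Bernstein inequality of \citet{MP} gives their Theorem~3.

\begin{theorem}\label{thm:bounded}
Assume \BS, and that for some $\beta>0$ one has $N_k\geq(\dbul_k)^\beta$ for all $k$. Let $u_0\geq2\log N_1+\log B$, $C_0\geq75$, and
\[
\omh\in\argmin_{\om\in\Spx}\Big(\wh L_1(\om)+4\sqrt{2u_0}\,\wh Q_1(\om)+C_0u_0\,\wh Q_1^{\mathbf{BS}}(\om)\Big).
\]
Put $\phi_1:=M^2/\tr\Sigma_1$ and $\varepsilon:=\max\big\{\sqrt{u_0/\deff_1},\ u_0(\dbul_1)^{-\beta/2}\big\}$. Then, with $C$ depending only on $C_0$,
\[
\frac{R_1(\omh)}{s_1^2}\leq\inf_{\tau\geq0,\,\varsigma\geq1}\Big[\cB\big(\tau,\nu(V_{\tau,\varsigma})\big)+C\varsigma\varepsilon\Big]+C\phi_1\varepsilon.
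\]
\end{theorem}

The original statement takes $C_0>1424$ and also requires $u_0\leq\sqrt{N_1}$.

\section{Relation and comparison to previous work}\label{sec:previous}

\subsection{Multiple mean estimation}
Several elements of our proofs come from \citet{BFM}: the identity \eqref{eq:identity} below, the conditioning on the auxiliary bags, and the oracle weights of Lemma~\ref{lem:weights}. Their proof for \emph{bounded} data already recentres the penalty at $\mu_1$ by the triangle inequality and treats $U$ as a single statistic. It also works at one confidence level, which is possible there because the loss is bounded. Lemma~\ref{lem:det} supplies a substitute for boundedness. The following parts of their Gaussian proof then disappear.
\begin{enumerate}[label=(\alph*)]
\item They prove upper and lower deviation bounds for each $\wh q_k$, using both tails of the $\chi^2$ law and of noncentral Gaussian quadratic forms. We compare $\ip{a_k}{\xi}$ directly with its empirical standard deviation. Apart from that, only the expectation of the penalty is needed.
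\item They use concentration inequalities for $\wh s_1^{\,2}$ and for $\norm{\xi}^2$. We use the variance of their difference.
\item At confidence levels beyond the one the penalty is calibrated for, they multiply the criterion by a factor that grows with the level. The resulting quantile bound is integrated through a lemma on truncated exponential moments, and this produces $1+CBe^{-u_0/2}$. We apply the Cauchy-Schwarz inequality once. The rescaling step is moreover immediate only when $\wh L_1(\omh)\geq0$, whereas $\wh L_1$ can be negative; its sign plays no role here.
\end{enumerate}

Among later works, \citet{FLB} apply the estimator to federated learning, taking the oracle inequality of \citet{BFM} for bounded data as their starting point. \citet{JCDWZ} analyse different, covariance-aware shrinkage estimators, starting from Stein's unbiased risk estimate.

\subsection{Aggregation point of view}
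The negative quadratic term in \eqref{eq:convex} is the usual gain from strong convexity in the analysis of $Q$-aggregation \citep{DRZ,LR}. The closest instance is \citet{Bellec}, who treats affine estimators that depend on the noise, with a different penalty. Projecting the noise onto the span of the dictionary is the classical argument for linear aggregation \citep{Nem,Tsy}. On its own it gives a remainder linear in $B$, which is why we use it only on a rare event. Calibrating a data-dependent $\ell_1$ penalty through self-normalised sums is familiar from the Lasso literature \citep{BCCH}.

\section{Conclusion}

The risk bounds for $Q$-aggregation of empirical means reduce to one deterministic inequality and a one-dimensional deviation bound for a studentised mean. In the Gaussian setting this yields leading constant one, in any separable Hilbert space, with only second moments required of the auxiliary tasks. We have not tried to optimise the numerical constants. The testing procedure and the minimax lower bounds of \citet{BFM} are separate results, which we have not revisited.

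\appendix
\renewcommand{\appendixname}{Supplemental}

\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:det}}\label{sec:prooflemma}
With $b:=\sum_{k\geq2}\omega_ka_k$, we have
\[
L_1(\om)=\norm{b+\omega_1\xi}^2,\qquad \wh L_1(\om)=\norm{b+(\omega_1-1)\xi}^2+(2\omega_1-1)\wh s_1^{\,2}.
\]
Subtracting gives, everywhere on $\Spx$,
\begin{equation}\label{eq:identity}
L_1(\om)-\wh L_1(\om)=2\sum_{k\geq2}\omega_k\ip{a_k}{\xi}+(2\omega_1-1)U.
\end{equation}

Fix $\om$, and put $v:=\sum_{k\geq2}(\wh\omega_k-\omega_k)a_k$ and $\theta:=\wh\omega_1-\omega_1\in[-1,1]$. The map $t\mapsto F((1-t)\omh+t\om)$ has the form $F(\omh)+ct+\norm{v+\theta\xi}^2t^2$. Its minimum over $[0,1]$ is attained at $0$, so $c\geq0$. Taking $t=1$,
\begin{equation}\label{eq:convex}
F(\omh)\leq F(\om)-\norm{v+\theta\xi}^2.
\end{equation}
Let $\pen(\om):=\sum_{k\geq2}\omega_kp(a_k)\geq0$. As $\muNE_k-\muNE_1=a_k-\xi$, the triangle inequality gives $|F-\wh L_1-\pen|\leq p(\xi)$ on $\Spx$. Together with \eqref{eq:identity} and \eqref{eq:convex}, this yields
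\begin{gather*}
L_1(\omh)\leq L_1(\om)+\pen(\om)+2p(\xi)+2|U|+D,\\
\text{where}\quad D:=2\ip{v}{\xi}-\pen(\omh)-\norm{v+\theta\xi}^2.
\end{gather*}
On $A$ we have $2\ip{v}{\xi}\leq\pen(\omh)+\pen(\om)$, so $D\leq\pen(\om)$. On $A^c$ we drop $\pen(\omh)$ and use that $\Pi$ is a self-adjoint contraction with $\Pi v=v$:
\begin{align*}
D&\leq2\ip{v}{\Pi\xi}-\norm{v+\theta\Pi\xi}^2\\
&=(1-2\theta)\norm{\Pi\xi}^2-\norm{v+(\theta-1)\Pi\xi}^2\leq3\norm{\Pi\xi}^2.
\end{align*}
In both cases \eqref{eq:det} follows.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proofgauss}
We take expectations in \eqref{eq:det}, with $p:=16\sqrt{u_0}\,\norm{\cdot}_{\wh\Gamma}$ and $\om$ deterministic. Let $n:=N_1-1$. We use the classical representation of a Gaussian sample,
\begin{equation}\label{eq:helmert}
\wh\Gamma=\frac1n\sum_{i=1}^ng_ig_i^T,\qquad \xi,g_1,\ldots,g_n\ \text{i.i.d.}\ \cN(0,\Gamma).
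\end{equation}
It is obtained by transforming the $N_1$ vectors $(X_i^{(1)}-\mu_1)/\sqrt{N_1}$ with an orthogonal $N_1\times N_1$ matrix whose first row is $N_1^{-1/2}(1,\ldots,1)$.

\textbf{First step: second moments.}
The matrix $\wh\Gamma$ has mean $\Gamma$ and is independent of $a_k$ and of $\xi$. Also $\E[a_ka_k^T]=\Delta_k\Delta_k^T+\Sigma_k/N_k$, and $U=\norm{\xi}^2-n^{-1}\sum_i\norm{g_i}^2$ with $\Var\norm{\xi}^2=2\tr\Gamma^2=2\sigma^2$. Hence
\begin{equation}\label{eq:moments}
\E\norm{a_k}_{\wh\Gamma}^2=\frac{q_k}{N_1},\qquad
\E\norm{\xi}_{\wh\Gamma}^2=\sigma^2,\qquad
\E U^2=2\Big(1+\frac1n\Big)\sigma^2\leq4\sigma^2.
\end{equation}

\textbf{Second step: the rare event.}
In this step we condition on the bags $2,\ldots,B$, which fixes the $a_k$ and $\Pi$. By \eqref{eq:helmert}, the pair $\big(\ip{a_k}{\xi}^2,\norm{a_k}^2_{\wh\Gamma}\big)$ has the law of $\norm{a_k}_\Gamma^2\,(Z^2,W/n)$, where $Z\sim\cN(0,1)$ and $W\sim\chi^2(n)$ are independent. Since $\PP(Z^2>x)\leq e^{-x/2}$ for $x\geq0$,
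\begin{align*}
\PP\big(2|\ip{a_k}{\xi}|>p(a_k)\big)&\leq\PP\big(Z^2>64u_0W/n\big)\\
&\leq\E\, e^{-32u_0W/n}=\Big(1+\frac{64u_0}{n}\Big)^{-n/2}\leq33^{-u_0}.
\end{align*}
The last step is Bernoulli's inequality $(1+32/r)^r\geq33$ for $r=n/(2u_0)\geq1$. As $33^{u_0}\geq e^{3u_0}\geq(17B)^3$, a union bound gives $\PP(A^c)\leq(17B)^{-2}$.

In an orthonormal basis of the range of $\Pi$, the variable $\norm{\Pi\xi}^2$ is a sum of fewer than $B$ squares of centred Gaussian variables, each of variance at most $\norm{\Gamma}_\infty\leq\sigma$. By the triangle inequality, its $L^2$ norm is at most $\sqrt3B\sigma$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:rare}
3\,\E\big[\norm{\Pi\xi}^2\mathbf{1}_{A^c}\big]\leq\frac{3\sqrt3B\sigma}{17B}\leq\sigma.
\end{equation}
This bound is nonrandom, so it also holds unconditionally.

\textbf{Conclusion.}
By \eqref{eq:det}, \eqref{eq:moments}, \eqref{eq:rare} and Jensen's inequality,
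\[
R_1(\omh)\leq R_1(\om)+32\sqrt{u_0}\,Q_1(\om)+(32\sqrt{u_0}+5)\sigma.
\]
Finally $5\leq3\sqrt{u_0}$ because $u_0\geq\log 34>3$, and $\sigma=s_1^2/\sqrt{\dbul_1}$.\qed

\subsection{Proof of Corollary~\ref{cor:oracle}}
It suffices to insert the weights of the following lemma into \eqref{eq:gauss}, and to note that $32\sqrt\varsigma+35\leq67\sqrt\varsigma$.\qed

\begin{lemma}\label{lem:weights}
For $\tau\geq0$ and $\varsigma\geq1$, there is a deterministic $\om^*\in\Spx$ supported in $V_{\tau,\varsigma}$ such that
\[
\frac{R_1(\om^*)}{s_1^2}\leq\cB\big(\tau,\nu(V_{\tau,\varsigma})\big),\quad
\sum_{k\geq2}\omega_k^*\norm{\Delta_k}\leq\frac{s_1}2,\quad
\frac{Q_1(\om^*)}{s_1^2}\leq\frac1{2\sqrt{\deff_1}}+\sqrt{\frac{\varsigma}{\dbul_1}}.
\]
\end{lemma}

\begin{proof}
Write $V=V_{\tau,\varsigma}$ and $\nu=\nu(V)$. If $V=\{1\}$, take $\omega_1^*=1$. Otherwise let $(\alpha_k)$ be a probability vector on $V\setminus\{1\}$ minimising $\sum_k\alpha_k^2s_k^2$. The minimum is $s_1^2\nu/(1-\nu)$: take $\alpha_k\propto s_k^{-2}$, or a point mass if some $s_k$ vanishes. Set
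\[
\rho:=\tau+\frac{\nu}{1-\nu},\qquad\omega_1^*:=\frac{\rho}{1+\rho},\qquad\omega_k^*:=\frac{\alpha_k}{1+\rho}\quad(k\in V\setminus\{1\}).
\]
By \eqref{eq:biasvar}, $R_1(\om^*)/s_1^2\leq(\rho^2+\rho)/(1+\rho)^2=\cB(\tau,\nu)$. The second claim follows from $\sqrt\tau/(1+\rho)\leq\sqrt\tau/(1+\tau)\leq1/2$. For $k\in V\setminus\{1\}$, the inequality $\tr(\Sigma_1\Sigma_k)\leq\norm{\Sigma_1}_2\norm{\Sigma_k}_2$ gives
\[
\sqrt{q_k/N_1}\leq s_1\norm{\Delta_k}/\sqrt{\deff_1}+\sqrt\varsigma\,\sigma,
\]
so the third claim follows from the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
Write $N=N_1$, and let $C$ denote constants depending only on $C_0$. Note that $u_0\geq1$. We take expectations in \eqref{eq:det} with
\[
p(x):=4\sqrt{2u_0}\,\norm{x}_{\wh\Gamma}+C_0u_0M\norm{x}/N.
\]

\textbf{First step: second moments.}
The identity $\E\norm{a_k}^2_{\wh\Gamma}=q_k/N$ uses only the independence of the bags. Moreover $\E\norm{a_k}\leq\norm{\Delta_k}+s_k$ and $\E\norm{\xi}\leq s_1$. With $Y_i:=X_i^{(1)}-\mu_1$,
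\[
U=\frac{1}{N(N-1)}\sum_{i\neq j}\ip{Y_i}{Y_j},\qquad\text{so}\qquad\E U^2=\frac{2\tr\Sigma_1^2}{N(N-1)}\leq4\sigma^2.
\]
Since $N(N-1)\wh\Gamma\preceq\sum_iY_iY_i^T$ and $\E\norm{Y_1}^4\leq4M^2\tr\Sigma_1$,
\[
\E\norm{\xi}_{\wh\Gamma}^2\leq\frac{\E\ip{\xi}{Y_1}^2}{N-1}
=\frac{(N-1)\tr\Sigma_1^2+\E\norm{Y_1}^4}{N^2(N-1)}\leq\sigma^2+\frac{8M^2s_1^2}{N^2}.
\]

\textbf{Second step: the rare event.}
Theorem~4 of \citet{MP}, rescaled and applied to both tails, is the following statement. Let $Z_1,\ldots,Z_N$, $N\geq2$, be i.i.d.\ in an interval of length $\ell$, with empirical mean $\bar Z$ and unbiased sample variance $S^2$. Then for $x>0$, with probability at least $1-4e^{-x}$,
\[
|\bar Z-\E Z_1|\leq\sqrt{\frac{2S^2x}{N}}+\frac{7\ell x}{3(N-1)}.
\]
Conditionally on the bags $2,\ldots,B$, apply it to $Z_i=\ip{a_k}{Y_i}$, with $\ell=2M\norm{a_k}$ and $x=4u_0$. Here $\bar Z=\ip{a_k}{\xi}$ and $S^2/N=\norm{a_k}^2_{\wh\Gamma}$. As $N-1\geq N/2$ and $C_0\geq224/3$, the right-hand side is at most $p(a_k)/2$. Thus $\PP(A^c)\leq4Be^{-4u_0}\leq4/N^2$, while $\norm{\Pi\xi}\leq2M$.

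\textbf{Conclusion.}
For every deterministic $\om$, \eqref{eq:det} now gives
\begin{multline}\label{eq:bsoracle}
R_1(\omh)\leq R_1(\om)+C\sqrt{u_0}\,\big(Q_1(\om)+\sigma\big)\\
+\frac{Cu_0M}{N}\Big(s_1+\sum_{k\geq2}\omega_k(\norm{\Delta_k}+s_k)\Big)+\frac{48M^2}{N^2}.
\end{multline}
Take $\om=\om^*$ from Lemma~\ref{lem:weights}. The first two terms add up to at most $s_1^2\big[\cB(\tau,\nu(V_{\tau,\varsigma}))+C\varsigma\varepsilon\big]$. For the others, put $\delta:=(\dbul_1)^{-\beta/2}$, so that $N^{-1/2}\leq\delta$ and $u_0\delta\leq\varepsilon$, and recall that $M^2/N=\phi_1s_1^2$. The last term is then at most $48\phi_1\varepsilon s_1^2$.

Let $k\in V_{\tau,\varsigma}$, possibly $k=1$. If $\dbul_k\leq\dbul_1$, then $s_k^2=\sqrt{\dbul_k}\,\norm{\Sigma_k}_2/N_k\leq\varsigma s_1^2$, so $Ms_k/N\leq\sqrt{\varsigma\phi_1}\,\delta s_1^2$. Otherwise $N_k\geq\delta^{-2}$, so $s_k\leq M/\sqrt{N_k}\leq M\delta$ and $Ms_k/N\leq\phi_1\delta s_1^2$. In both cases $Ms_k/N\leq(\varsigma+\phi_1)\delta s_1^2$. Since also $\sum_{k\geq2}\omega_k^*\norm{\Delta_k}\leq s_1$, the third term of \eqref{eq:bsoracle} is at most $C(\varsigma+\phi_1)\varepsilon s_1^2$. Divide by $s_1^2$ and take the infimum over $\tau$ and $\varsigma$.\qed

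\end{document}
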